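# THE CONVERGENCE OF SUCCESSIVE APPROXIMATIONS IN FINITE STATE MARKOVIAN DECISION PROBLEMS WITH ARBITRARY ACTION SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the undiscounted Markovian decision model with $N$ states, arbitrary action sets and rewards that are bounded above. Let $V_n$ be the vector of maximal $n$-period returns, and let $g=\lim V_n/n$. It is proved that $V_{n+d}-V_n$ converges to $dg$, where $d$ is determined by the periods of the ergodic classes that earn $g$. The chain structure is unrestricted, and the optimality equations need not have a solution. Repeating $d$ consecutive maximizing decision rules from iteration $n$ on is asymptotically optimal in every state for horizons of order $n$, and for discount factors $\alpha$ with $1-\alpha$ of order $1/n$. For lags divisible by $1,\ldots,N$ we show that the differences converge as fast as the averages, up to a factor of order $N^6$. Finally, if every action leaves the state unchanged with probability at least $\tau$, then no component of $V_{n+1}-V_n$ can fall in one iteration by more than $22N/(\tau n)$ times the span of $V_1-V_0$.

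---

Consider a system with states $1,\ldots,N$ that is controlled in discrete time. In state $i$ the controller selects an action $a$ from a nonempty set $A(i)$, earns $r(i,a)$, and moves to state $j$ with probability $p_{ij}(a)$. The sets $A(i)$ are arbitrary. Our only standing assumption is that the rewards are bounded above. Starting from any vector $V_0$, the method of successive approximations computes
$$V_{n+1}(i)=\sup_{a\in A(i)}\Big\{r(i,a)+\sum_j p_{ij}(a)V_n(j)\Big\},\qquad (1\le i\le N).\tag{1}$$

For finite action sets HORDIJK and TIJMS [8], extending ODONI [12], showed that the smallest and the largest component of $V_{n+1}-V_n$ are monotonic bounds on the maximal average return $g(i)$, whatever the chain structure. They also showed that a maximizing policy earns at least the lower bound. These bounds cannot meet when $g(i)$ depends on $i$, and periodicity can keep them apart when it does not. One is led to ask whether the differences recover $g$ in each state separately, how fast they do so, and what the maximizing policies achieve in each state.

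For finite action sets the first question is answered by the work of BROWN [4], LANERY [9], and SCHWEITZER and FEDERGRUEN [15]: the sequence $V_n-ng$ is asymptotically periodic. This theory rests on a solution of the optimality equations. AKIAN and GAUBERT [1] extended it to arbitrary action sets, provided that $g$ is constant and the optimality equation is solvable. The iterative scheme of WANG and ATIA [18] for compact multichain models is also analyzed under a solvability assumption. It has been known since BATHER [3] that solvability can fail for compact action sets, and $V_n-ng$ may then be unbounded. Without solvability, $V_n/n$ is still known to converge; see RENAULT [13]. If in addition all $p_{ii}(a)$ are bounded away from zero, a theorem of BAILLON, BRUCK and REICH [2] gives the limits of the two extreme components of $V_{n+1}-V_n$. We know of no result on the other components, or on periodic models, in this generality.

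We shall prove that the differences of a suitable lag converge in *every* such model (theorem 2), and we obtain a guarantee for the maximizing policies in each state (theorem 3). The main quantitative result is theorem 5. It says that if $V_m$ stays within $H$ of an affine function of $m$ over a stretch of length $L$, then in the middle of that stretch its difference quotients are within $O(N^6H/L)$ of the slope. The lag in this theorem must be divisible by $1,\ldots,N$, as it must in any statement that covers all models. When all $p_{ii}(a)\ge\tau>0$, we obtain lag 1, a constant of the best possible order $N$, and an approximate form of the monotonicity of reference 8 in each state (theorem 6).

The earlier rates for multichain models that we know of concern finite action sets. The geometric rate of reference 16 depends on the model. LEE and RYU [10] obtain order $n^{-1/2}$ for a relaxed iteration and order $1/n$ for an anchored one, in both cases after an initial phase whose length depends on the model. ZUREK and CHEN [20] obtain order $1/n$ without such a delay, for a two-phase anchored scheme. Unlike ours, the constants in references 10 and 20 do not involve $N$. Theorem 5, on the other hand, applies to the unmodified recursion (1) and uses no optimality equation.

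Our approach is to follow an optimal $n$-period policy for a long time. A difference at the start is bounded by averages of differences along the way. The average frequencies of the actions used define a single Markov chain, whose linear recursion the vectors $V_m$ nearly satisfy in the states that are visited often. Theorem 6 has a separate, direct proof.

## DEFINITIONS AND PRELIMINARIES

Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to each component. Distributions are row vectors. The letter $c$ denotes absolute constants, not always the same.

Write (1) as $V_{n+1}=UV_n$. Let $K(i)$ be the closed convex hull of the pairs $(r(i,a),p_{i\cdot}(a))$, $a\in A(i)$. Replacing $A(i)$ by $K(i)$ does not change $U$. Since the rewards are bounded above, it turns the supremum into a maximum. A *decision rule* $f$ selects a pair from each $K(i)$. It has a reward vector $r(f)$ and a transition matrix $P(f)$. For each $n$ we fix any rule $f_n$ such that
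$$V_{n+1}=r(f_n)+P_nV_n,\qquad P_n=P(f_n).$$
When the suprema in (1) are attained, $f_n$ may be an ordinary stationary policy. Since $V_{m+1}\ge r(f_n)+P_nV_m$, we have
$$V_{m+1}-V_{n+1}\ge P_n(V_m-V_n),\qquad (m,n\ge0).\tag{2}$$
As in reference 8, it follows that for each $q\ge1$ the smallest component of $V_{n+q}-V_n$ is nondecreasing in $n$ and the largest is nonincreasing. In particular these differences are bounded.

For completeness we recall why $V_n/n$ converges. Let $\gamma$ be a limit point. Dividing $r(f)+P(f)V_n\le V_{n+1}$ by $n$ gives $P(f)\gamma\le\gamma$ for all $f$. Hence $U(x+t\gamma)\le Ux+t\gamma$ for $t\ge0$. Given $\varepsilon>0$, choose $n\ge1$ with $V_n\le V_0+n(\gamma+\varepsilon)$. Then $V_{kn}\le V_0+kn(\gamma+\varepsilon)$ for all $k$. So every limit point is at most $\gamma$, and there is only one. Thus
$$g=\lim_{n\to\infty}V_n/n\ \text{ exists},\qquad P(f)g\le g\ \text{ for all } f.\tag{3}$$
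For bounded rewards $g$ is the maximal average return [13], but we shall use only (3). Put
$$H_n=\max_{0\le m\le n}\|V_m-mg\|,$$
so that $H_n=o(n)$.

Let $C$ be an ergodic class of $P(f)$, possibly periodic, with stationary distribution $\pi$. Since $\pi(V_{m+1}-V_m)\ge\pi r(f)$ for all $m$,
$$\pi r(f)\le\pi g.\tag{4}$$
The class is called *critical* if equality holds. A state $z$ is critical if it lies in a critical class of some rule. In that case let $d(z)$ be the greatest common divisor of the periods of all critical classes containing $z$. Let $d$ be the least common multiple of the numbers $d(z)$. It does not depend on $V_0$, and it divides the least common multiple of $1,\ldots,N$. For finite action sets it is the period found in reference 15.

Finally, for a stochastic matrix $P$ and an integer $q\ge1$, define
$$Q_k=P^k\quad(0\le k<q),\qquad Q_k=P^k-P^{k-q}\quad(k\ge q).$$
If $u_0=\eta_0$ and $u_{m+1}=Pu_m+\eta_{m+1}$, then
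$$u_{m+q}-u_m=\sum_{k=0}^{m+q}Q_k\,\eta_{m+q-k}.\tag{5}$$

## RELATIONS ALONG AN OPTIMAL POLICY IN THE FINITE PERIOD MODEL

Fix a state $i$ and integers $L\ge1$ and $n\ge2L$. Let $\mu_n$ be the unit mass at $i$, and let $\mu_{t-1}=\mu_tP_{t-1}$. That is, $\mu_t$ is the distribution of the state when $t$ periods remain under an optimal $n$-period policy. Sums over $t$ always run from $n-L+1$ to $n$. Let
$$\nu=\sum_t\mu_t,\qquad S_m(z)=\sum_t\mu_t(z)\,\big[V_{m+1}-r(f_{t-1})-P_{t-1}V_m\big](z).$$
The number $S_m(z)$ is nonnegative. It measures how far the actions used in state $z$ are from being maximizing at iteration $m$.

THEOREM 1. *Let $b$ and $\gamma$ be vectors, and put $w_m=V_m-b-m\gamma$. Suppose that $\|w_m\|\le H$ for $n-2L\le m\le n+L$. Then,*

(a) *For $n-L\le t\le n$ and $|s|\le L$,*
$$w_{n+s}(i)-w_n(i)\ge\mu_t(w_{t+s}-w_t)-4|s|H/L.$$

(b) $\displaystyle\sum_{m=n-2L}^{n+L-1}\sum_zS_m(z)\le50HL.$

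*Proof.*

(a) Put $\beta_t=\mu_t\gamma-\gamma(i)$. Repeated use of (2) gives $V_{n+s}(i)-V_n(i)\ge\mu_t(V_{t+s}-V_t)$, that is,
$$w_{n+s}(i)-w_n(i)\ge\mu_t(w_{t+s}-w_t)+s\beta_t.$$
Taking $s=L$ and $s=-L$, we find $|\beta_t|\le4H/L$. Inserting this bound proves (a).

(b) Since $r(f_{t-1})=V_t-P_{t-1}V_{t-1}$,
$$\sum_zS_m(z)=\sum_t\big[\mu_t(V_{m+1}-V_t)-\mu_{t-1}(V_m-V_{t-1})\big].$$
Substitute $V_m=b+m\gamma+w_m$. The right side becomes
$$\nu(w_{m+1}-w_m)+\mu_n(w_m-w_n)-\mu_{n-L}(w_m-w_{n-L})+\sum_t(m+1-t)(\beta_t-\beta_{t-1}).$$
The second and third terms together are at most $4H$. As $\beta_n=0$, the last term equals $\sum_t\beta_t-(m-n+L)\beta_{n-L}$, which is at most $12H$. When we sum over the $3L$ values of $m$, the first term telescopes and contributes at most $2HL$. This proves (b).

## CONVERGENCE OF THE SUCCESSIVE APPROXIMATIONS

THEOREM 2. *For any $V_0$,*
$$\lim_{n\to\infty}\{V_{n+d}(i)-V_n(i)\}=d\,g(i),\qquad(1\le i\le N).$$
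*In particular, the smallest component of $(V_{n+d}-V_n)/d$ increases to $\min_ig(i)$, and the largest decreases to $\max_ig(i)$.*

*Proof.* We first show that for every critical state $z$ the relation
$$\sum_{m=0}^n|V_{m+q}(z)-V_m(z)-qg(z)|=o(n)\tag{6}$$
holds with $q=d$. Let $C$ be a critical class of a rule $f$, containing $z$, with period $q$ and stationary distribution $\pi$. Restrict all vectors, and the matrix $P=P(f)$, to $C$. By (3), $g$ is constant on $C$. Since $\pi(r(f)-g)=0$, there is a vector $h$ with $h=r(f)-g+Ph$. Put $u_m=V_m-mg-h$. Then
$$\eta_{m+1}:=u_{m+1}-Pu_m=V_{m+1}-r(f)-PV_m\ge0,$$
and $\sum_{m=1}^n\pi\eta_m=\pi(u_n-u_0)=o(n)$. As $\pi$ is positive on $C$, it follows that $\sum_{m=1}^n\|\eta_m\|=o(n)$. The matrices $Q_k$ tend to zero geometrically, because $P$ is irreducible with period $q$. So (5) gives (6) for this $q$. The set of lags satisfying (6) is closed under sums and positive differences. It therefore contains $d(z)$ and $d$.

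Next fix $i$, take $L=\lfloor n/2\rfloor$, and form $\nu$ as in the preceding section. We show that
$$\nu(z)/L\to0\qquad\text{for every noncritical } z.\tag{7}$$
Consider a subsequence along which $\nu/L$ converges to a distribution $\pi$. Whenever $\nu(z)>0$, let $(\bar r(z),\bar p(z))\in K(z)$ be the average of the pairs $f_{t-1}(z)$ with weights $\mu_t(z)/\nu(z)$. By (3) we have $\mu_tg\le g(i)$. Hence
$$\sum_z\nu(z)\bar r(z)=V_n(i)-\mu_{n-L}V_{n-L}\ge Lg(i)-2H_n\ge\nu g-2H_n.$$
Moreover,
$$\sum_z\nu(z)\bar p(z)=\nu+\mu_{n-L}-\mu_n.$$
Since the rewards are bounded above, the first relation shows that $\bar r(z)$ stays bounded if $\pi(z)>0$. Along a further subsequence the averaged pairs converge at all such states. Let $f$ be a rule that selects their limits. Dividing the two relations by $L$, we obtain $\pi r(f)\ge\pi g$ and $\pi P(f)=\pi$. Thus $\pi$ is a mixture of the stationary distributions of ergodic classes of $P(f)$. By (4), every class with positive weight is critical. This proves (7).

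Now put $y_m=V_{m+d}-V_m-dg$, which is a bounded sequence. Apply theorem 1(a) with $b=0$, $\gamma=g$, $H=H_{2n}$ and $s=\pm d$, and average over $t$. For large $n$ this gives
$$y_n(i)\ge\frac1L\sum_t\mu_ty_t-\frac{4dH_{2n}}L,\qquad y_{n-d}(i)\le\frac1L\sum_t\mu_ty_{t-d}+\frac{4dH_{2n}}L.$$
In both averages the critical states contribute $o(1)$ by (6), and the other states contribute $o(1)$ by (7). Hence $\liminf y_n(i)\ge0\ge\limsup y_n(i)$, which proves the theorem.

Suppose that the action sets are compact and the data continuous. Then $d=1$ as soon as the critical classes of the *ordinary* stationary policies are aperiodic. Indeed, each pair in $K(i)$ is then a mixture of finitely many actions. By the usual description of the extreme stationary state-action frequencies, the frequencies of a critical class are a mixture of those of ergodic classes of ordinary policies. These classes are critical by (4), and they cover the given class.

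We turn to the policies produced by the method. For $n,q\ge1$, let $R$ be the policy that uses $f_{n+q-1},f_{n+q-2},\ldots,f_n$ in this order and then repeats the cycle indefinitely. For $q=1$ it is the stationary policy $f_n$. Denote by $J_m(R)$ its vector of expected returns over $m$ periods without terminal reward, and by $V_\alpha(R)$ its vector of total expected discounted returns. Let $\varepsilon_n$ be the largest of the three numbers
$$H_{n+q}/n,\qquad\|(V_{k+q}-V_k)/q-g\|\quad\text{for } k=\lfloor n/2\rfloor\text{ and } k=n.$$

THEOREM 3.

(a) *For $m\ge1$,* $\quad J_m(R)/m\ge g-\varepsilon_n\,(9+4n/m+4m/n)$.

(b) *For $0<\alpha<1$,* $\quad(1-\alpha)V_\alpha(R)\ge g-\varepsilon_n\Big(9+4n(1-\alpha)+\dfrac8{n(1-\alpha)}\Big)$.

*Proof.*

(a) Write $\varepsilon=\varepsilon_n$, $k=\lfloor n/2\rfloor$, $\Pi=P_{n+q-1}\cdots P_n$ and $Z=V_n-V_k$. By (2), $V_{k+q}-V_{n+q}\ge-\Pi Z$. Therefore
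$$Z-\Pi Z\le(V_{k+q}-V_k)-(V_{n+q}-V_n)\le2q\varepsilon,$$
and so $\Pi^lZ\ge Z-2lq\varepsilon$. Since $\|Z-(n-k)g\|\le2n\varepsilon$ and $n-k\ge n/2$,
$$\Pi^lg\ge g-\varepsilon(8+4m/n)\qquad\text{whenever } lq\le m.\tag{8}$$

Write $m=jq+s$ with $0\le s<q$. The return of one cycle is $V_{n+q}-\Pi V_n\ge q(g-\varepsilon)+V_n-\Pi V_n$. Hence the first $j$ cycles earn at least
$$q\sum_{l<j}(\Pi^lg-\varepsilon)+V_n-\Pi^jV_n.$$
By (3), $V_n-\Pi^jV_n\ge-2n\varepsilon$. The first $s$ periods of a cycle earn $V_{n+q}-\Pi'V_{n+q-s}$, where $\Pi'$ is the product of the $s$ transition matrices used. Again by (3), this is at least $sg-2n\varepsilon$. So the last $s$ periods contribute at least $s\Pi^jg-2n\varepsilon$. Adding these estimates and using (8), we get (a).

(b) We have $(1-\alpha)V_\alpha(R)=(1-\alpha)^2\sum_{m\ge1}\alpha^{m-1}J_m(R)$. Insert (a), and use $\sum m\alpha^{m-1}=(1-\alpha)^{-2}$ and $\sum m^2\alpha^{m-1}\le2(1-\alpha)^{-3}$.

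For $q=d$, theorem 2 gives $\varepsilon_n\to0$. No policy earns more than $U^m0=mg+o(m)$ in $m$ periods. Hence $R$ is asymptotically optimal in every state, in terms of return per period, when $m/n$ or $n(1-\alpha)$ stays between two positive constants. Remark 1 below shows that the restriction on the horizon cannot be dropped.

## A UNIFORM BOUND FOR FINITE MARKOV CHAINS

The proof of theorem 2 used the convergence of $\sum\|Q_k\|$ for a fixed matrix. To obtain a rate we need a bound that holds for all matrices at once. The proof uses the convex hull of the components of a complex vector, an idea that DMITRIEV and DYNKIN [5] introduced for eigenvectors. It also uses two known inequalities, in which the integrals are over the unit circle.

* If $F$ is a quotient of polynomials of degree at most $N$ and has no pole on the circle, then $\int|F'|\,|d\zeta|\le2\pi N\max_{|\zeta|=1}|F|$ (SPIJKER [17]).
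* If $F=\sum a_k\zeta^k$ is analytic on the closed unit disc, then $\sum_{k\ge1}|a_k|\le\frac12\int|F'|\,|d\zeta|$ (Hardy's inequality [6], applied to $F'$).

THEOREM 4. *Let $P$ be a stochastic matrix of order at most $N$, and let $q$ be a common multiple of $1,\ldots,N$. Then,*

(a) $\|(1-\zeta^q)(I-\zeta P)^{-1}\|\le2N^3q$ *for $|\zeta|<1$.*

(b) $\sum_{k\ge0}|Q_k(j,l)|\le14N^4q$ *for all $j$ and $l$.*

*Proof.*

(a) Let $\zeta=\rho e^{\mathrm i\phi}$, let $x$ be a complex vector with $\|x\|=1$, and put $\beta=\|x-\zeta Px\|$. We must show that $|1-\zeta^q|\le2N^3q\beta$. Let
$$h(\theta)=\max_j\operatorname{Re}(x_je^{-\mathrm i\theta})$$
be the support function of the convex hull of the $x_j$. Denote its Fourier coefficients by $h_k$. Clearly $h_0\ge0$. The function $\rho h(\theta-\phi)+\beta-h(\theta)$ is nonnegative, and its mean is at most $\beta$. The Fourier coefficients of a nonnegative function are bounded by its mean, so
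$$|h_k|\,|1-\rho e^{\mathrm ik\phi}|\le\beta,\qquad(k\ge1).\tag{9}$$

Put $M=\max_{1\le k\le N}|h_k|$. The distribution $h''+h$ is a measure with at most $N$ atoms, one for each side of the convex hull. Its Fourier coefficients are $\sigma_k=(1-k^2)h_k$. The matrix $(\sigma_{k-l})_{0\le k,l\le N}$ has rank at most $N$, so it is not strictly diagonally dominant. This gives $h_0\le N(N^2-1)M$.

Now choose $j$ with $|x_j|=1$. The function $h(\theta)-\operatorname{Re}(x_je^{-\mathrm i\theta})$ is nonnegative, so $|h_1-\bar x_j/2|\le h_0$. Hence $\frac12\le M+h_0\le N^3M$. By (9) there is a $k$ with $1\le k\le N$ and $|1-\rho e^{\mathrm ik\phi}|\le2N^3\beta$. Then also $1-\rho\le2N^3\beta$, and therefore $|1-\zeta^k|\le2kN^3\beta$. Since $k$ divides $q$, we have $|1-\zeta^q|\le(q/k)|1-\zeta^k|$. This proves (a).

(b) The function $F(\zeta)=\sum_{k\ge0}Q_{q+k}(j,l)\zeta^k$ is an entry of $(P^q-I)(I-\zeta P)^{-1}$. So it is a quotient of polynomials of degree at most $N$. Also $\sum_{k\ge0}Q_k\zeta^k=(1-\zeta^q)(I-\zeta P)^{-1}$. By (a), $|\zeta^qF(\zeta)|\le2N^3q+q\le3N^3q$ in the open disc. Thus $F$ has no pole in the closed disc, and $|F|\le3N^3q$ there. The two inequalities above now give
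$$\sum_{k\ge0}|Q_k(j,l)|\le q+(1+\pi N)\,3N^3q\le14N^4q.$$

## THE RATE OF CONVERGENCE

THEOREM 5. *There is an absolute constant $c$ with the following property. Let $q$ be a common multiple of $1,\ldots,N$. For all vectors $b$ and $\gamma$ and all integers $1\le L\le n$,*
$$\Big\|\frac{V_{n+q}-V_n}q-\gamma\Big\|\le\frac{cN^6}L\ \max_{n-L\le m\le n+q+L}\|V_m-b-m\gamma\|.$$

*Proof.* Put $w_m=V_m-b-m\gamma$ and $y_m=w_{m+q}-w_m$.

*Step 1.* We show that under the hypothesis of theorem 1, if $L\ge q$, then
$$\nu(z)\sum_{m=n-2L}^{n+L-q}|y_m(z)|\le cN^4qHL\qquad\text{for every } z.\tag{10}$$

Let $T=\{n-2L,\ldots,n+L-1\}$. For a sequence $x$ of vectors put $|x|_1=\sum_{m\in T}\sum_z|x_m(z)|$. Let $\bar\nu=\nu+\mu_{n-L}$, and let
$$\Phi(z,z')=\sum_t\mu_t(z)P_{t-1}(z,z')+\mu_{n-L}(z)\mu_n(z').$$
This counts the expected transitions during the first $L$ periods, followed by one return to the initial state. Both the row sums and the column sums of $\Phi$ are given by $\bar\nu$. Define
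$$(\Lambda x)_m(z)=\bar\nu(z)x_{m+1}(z)-\sum_{z'}\Phi(z,z')x_m(z').$$
By the definition of $S_m$, the sequence $\Lambda w$ differs by an affine function of $m$ from
$$\xi_m(z)=S_m(z)+\mu_{n-L}(z)\,\{w_{m+1}(z)-w_m(i)\}.$$
By theorem 1(b), $|\xi|_1\le56HL$.

We next remove the affine term. For a sequence $x$, let $\hat x$ be the affine sequence that has the same mean as $x$ on the first $L$ elements of $T$, and also on the last $L$ elements. On $T\cup\{n+L\}$, each component of $\hat x$ is in absolute value at most twice the larger of the two absolute means. Hence $|\hat x|_1\le6|x|_1$.

Put $u=w-\hat w$, so that $\|u_m\|\le3H$ on $T\cup\{n+L\}$. Since $\Lambda$ maps affine sequences to affine sequences,
$$\Lambda u-\widehat{\Lambda u}=\xi-\hat\xi.$$
On either block $u$ has mean zero. So the mean of $(\Lambda u)(z)$ on that block equals $\bar\nu(z)$ times the mean of $u_{m+1}(z)-u_m(z)$, and is at most $6H\bar\nu(z)/L$ in absolute value. As $\bar\nu$ has total mass $L+1$, we get $|\widehat{\Lambda u}|_1\le72HL$. Consequently $|\Lambda u|_1\le cHL$.

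Now restrict to the states with $\bar\nu(z)>0$; for the others (10) is trivial. On these states the matrices
$$P(z,z')=\Phi(z,z')/\bar\nu(z),\qquad P^*(z',z)=\Phi(z,z')/\bar\nu(z')$$
are both stochastic. The matrices $Q_k$ and $Q_k^*$ formed from them satisfy $\bar\nu(z)Q_k(z,z')=\bar\nu(z')Q_k^*(z',z)$. Put $\eta_{n-2L}=u_{n-2L}$ and $\eta_{m+1}=u_{m+1}-Pu_m$ for $m\in T$. Then
$$\sum_m\sum_{z'}\bar\nu(z')|\eta_m(z')|\le3H(L+1)+|\Lambda u|_1\le cHL.$$
Apply (5), started at time $n-2L$, and apply theorem 4(b) to $P^*$. This gives
$$\bar\nu(z)\sum_{m=n-2L}^{n+L-q}|u_{m+q}(z)-u_m(z)|\le cN^4qHL.$$
The slope of $\hat w$ has norm at most $H/L$. So $y_m$ differs from $u_{m+q}-u_m$ by at most $qH/L$, and (10) follows.

*Step 2.* Denote the integers in the theorem by $n_0$ and $L_0$, and the maximum on its right side by $H$. Put
$$\rho(m)=L_0-|m-n_0|,\qquad M=\max_{|m-n_0|\le L_0}\rho(m)\|y_m\|.$$
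It suffices to show that $M\le cN^6qH$. Let the maximum be attained at $m=n$. If $\rho(n)<2q$, then $M\le4qH$.

Otherwise let $L=\lfloor\rho(n)/2\rfloor$. Then $L\ge q$ and $L\ge\rho(n)/3$, and $\|y_m\|\le M/L$ for $n-L\le m\le n$. With this $L$, the hypothesis of theorem 1 holds both for the horizon $n$ and for the horizon $n+q$.

For any $i$, theorem 1(a) with horizon $n$ and $s=q$ gives
$$-Ly_n(i)\le4qH+\sum_z\sum_t\mu_t(z)|y_t(z)|.$$
The inner sum is at most $\nu(z)M/L$. It is also at most $\sum_t|y_t(z)|$. By (10), its square is therefore at most $cN^4qHM$. The same argument with horizon $n+q$ and $s=-q$ bounds $Ly_n(i)$; the differences that occur are $y_{t-q}$, whose indices again lie between $n-L$ and $n$. Hence
$$M/3\le L\|y_n\|\le4qH+N(cN^4qHM)^{1/2}.$$
This implies $M\le cN^6qH$ and completes the proof.

Taking $b=0$, $\gamma=g$ and $L=n$, we obtain the following corollary.

COROLLARY. *If $q$ is a common multiple of $1,\ldots,N$, then for all $n\ge1$,*
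$$\|(V_{n+q}-V_n)/q-g\|\le cN^6H_{2n+q}/n.$$

Thus, if $V_n-ng=O(n^\theta)$ with $0\le\theta<1$, the error of the difference quotient is $O(n^{\theta-1})$. The same then holds for the number $\varepsilon_n$ of theorem 3 with this $q$. The divisibility condition is necessary for a statement about all models. To see this, take a deterministic cycle of length $k\le N$, with no rewards and with $V_0$ the indicator of one of its states.

## THE STRONGLY APERIODIC MODEL

In this section we assume that $p_{ii}(a)\ge\tau$ for all $i$ and $a$, where $0<\tau<1$. The data transformation of SCHWEITZER [14] brings any model into this form without changing the average return of any stationary policy. Put $D_n=V_n-V_{n-1}$. The smallest component of $D_n$ never decreases. We show that no component can decrease quickly. For a single continuous-time chain, an inequality of this type follows from the steepest increase property of O'CINNEIDE [11] and YAO [19].

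THEOREM 6. *Suppose that $p_{ii}(a)\ge\tau$ for all $i$ and $a$. Then,*

(a) *For $n\ge1$ and $1\le i\le N$,*
$$D_{n+1}(i)\ge D_n(i)-\frac{22NB}{\tau n},$$
*where $B=\max\{D_1(z)-D_m(z):1\le z\le N,\ 1\le m\le n+1\}$. Moreover, $B\le\max_zD_1(z)-\min_zD_1(z)$.*

(b) *Theorem 5 and its corollary hold with $q=1$ and with $N^6$ replaced by $N/\tau$.*

*Proof.*

(a) The bound on $B$ follows from (2). Put $\kappa_j=D_j-D_{j+1}$. Let $M$ be the maximum of $j\kappa_j(i)$ over all $i$ and $1\le j\le n$. We may assume that $M>0$. Let the maximum be attained at $j=J$, and put $\theta=M/J$. For $0<\lambda<\theta$, $1\le j\le J+1$ and $0\le s\le J+1-j$, define
$$E_{j,s}=\sum_{l=1}^s(D_j-D_{j+l}-\lambda l)=(s+1)V_j-sV_{j-1}-V_{j+s}-\lambda s(s+1)/2.$$
Let $e_j=\max_{i,s}E_{j,s}(i)$. Then $e_{J+1}=0$ and $e_J=\theta-\lambda$. From the definition and from (2),
$$E_{j,s+1}=E_{j+1,s}+(s+1)(\kappa_j-\lambda),\qquad E_{j+1,s}\le P_jE_{j,s}.\tag{11}$$

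Let $\delta_j(\lambda)$ be the smaller of $\theta$ and $\min_i|\kappa_j(i)-\lambda|$. We claim that for each $j=J,J-1,\ldots,1$ there is an $s\ge1$ such that
$$e_j\ge e_{j+1}+\tau s\,\delta_j(\lambda),\qquad e_{j+1}\le s^2M/j.\tag{12}$$
For $j=J$ take $s=1$. For $j<J$ we have $e_{j+1}\ge e_J>0$ by induction. So $e_{j+1}=E_{j+1,s}(i)$ for some $i$ and some $s\ge1$. The second inequality in (12) holds because $\kappa_l\le M/j$ for $j\le l\le J$.

If $\kappa_j(i)\ge\lambda$, the first inequality in (12) follows from the identity in (11). If $\kappa_j(i)<\lambda$, that identity gives $E_{j,s}(i)\le e_{j+1}-s\delta_j(\lambda)$. Since $P_j(i,i)\ge\tau$, the inequality in (11) then gives
$$e_{j+1}\le\tau\{e_{j+1}-s\delta_j(\lambda)\}+(1-\tau)e_j.$$
This proves (12).

Since $\tau s\delta_j(\lambda)\le s\theta\le s^2M/j$, it follows from (12) that
$$\sqrt{e_j}-\sqrt{e_{j+1}}\ge\frac{\tau s\,\delta_j(\lambda)}{(1+\sqrt2)\,s\sqrt{M/j}}\ge\tfrac25\,\tau\,\delta_j(\lambda)\sqrt{j/M}.$$
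Also $e_1\le\max_{s\ge0}(sB-\lambda s^2/2)\le B^2/(2\lambda)$. Summing over $j$, we obtain
$$\frac B{\sqrt{2\lambda}}\ge\frac{2\tau}{5\sqrt M}\sum_{j=1}^J\sqrt j\;\delta_j(\lambda).\tag{13}$$

The vector $\kappa_j$ has only $N$ components. So for $0<x<\theta$ the set of $\lambda$ with $\delta_j(\lambda)\le x$ has measure at most $2Nx$. Hence $\int_0^\theta\delta_j(\lambda)\,d\lambda\ge\theta^2/(4N)$. Integrate (13) over $0<\lambda<\theta$, and use $\sum_{j\le J}\sqrt j\ge\frac23J^{3/2}$. We get
$$B\sqrt{2\theta}\ge\frac{\tau\theta^2J^{3/2}}{15N\sqrt M}=\frac{\tau M\sqrt\theta}{15N}.$$
Thus $M\le22NB/\tau$, which proves (a).

(b) Use $y_m$, $H$, $\rho$, $M$ and $n$ as in step 2 of the proof of theorem 5, now with $q=1$. If $\rho(n)<4$, then $M\le8H$. Otherwise put $L=\lfloor\rho(n)/4\rfloor$ and $Y=\|y_n\|$. Then $\|y_m\|\le2Y$ for $|m-n|\le2L$. Apply (a) to the iteration started at $V_{n-2L}$. This gives
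$$y_m-y_{m+1}\le88NY/(\tau L),\qquad(n-L\le m<n+L).$$
Let $s=\lfloor\tau L/(176N)\rfloor$, and choose $i$ with $|y_n(i)|=Y$. If $y_n(i)=Y$, then $y_m(i)\ge Y/2$ for $n\le m\le n+s$. If $y_n(i)=-Y$, then $y_m(i)\le-Y/2$ for $n-s\le m\le n$. In either case the sum of these $y_m(i)$ telescopes, and so $(s+1)Y/2\le2H$. Therefore $M\le8LY\le cNH/\tau$, which proves (b).

*Remark 1.* The following example, of the kind introduced in reference 3, shows what cannot be expected. There are two states. State 2 is absorbing with reward $-1$. In state 1 an action $a\in[0,\frac12]$ earns $a$ and leads to state 2 with probability $a^2$. Take $V_0=0$ and write $x_n=V_n(1)$. For $n\ge1$ the maximizing action is $a=1/(2x_n+2n)$, and
$$x_{n+1}=x_n+\frac1{4(x_n+n)}.$$
Thus $x_n\sim\frac14\log n$ and $g=(0,-1)$. The sequence $V_n-ng$ is unbounded, so theorem 2 cannot be strengthened to the convergence of $V_{nd}-ndg$. Moreover, every maximizing stationary policy is eventually absorbed, and has average return $-1$ from state 1. So theorem 3 does not extend to the long-run average return.

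*Remark 2.* The order $N$ in both parts of theorem 6 is best possible. Take $N\ge3$ states on a cycle, with one action and no rewards. Let the system stay or advance one place, each with probability $\frac12$. Put $\omega=e^{2\pi\mathrm i/N}$, $\zeta=(1+\omega)/2$ and $V_0(k)=\operatorname{Re}\omega^k$. Then $V_n(k)=\operatorname{Re}(\zeta^n\omega^k)$, so $g=0$ and $H_n=1$. For $n=N^2$ the number $|\zeta|^n$ is bounded away from zero, while $|1-\zeta|=\sin(\pi/N)$. Hence $\|D_{n+1}\|$ is of order $1/N=N/n$. The largest component of $D_n-D_{n+1}$ is of order $N^{-2}$, which is of order $N/n$ times the span of $D_1$. We do not know the best power of $N$ in theorem 5.

*Remark 3.* Every map $U:\mathbb R^N\to\mathbb R^N$ that is monotone, commutes with the addition of constants and has convex components is of the form (1), with rewards bounded above [1]. So theorems 2 and 5 apply to all such maps. As an example, let $x_0>0$ and
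$$x_{n+1}(i)=\sup_a\sum_jm_{ij}(a)x_n(j),$$
where for each $i$ the rows $m_{i\cdot}(a)$ form a bounded set of nonzero nonnegative vectors. Applying theorem 2 to $\log x_n$, we find that $x_{n+d}(i)/x_n(i)$ converges for every $i$, with no irreducibility assumption.

Convexity cannot be omitted. Following GUNAWARDENA and KEANE [7], take
$$Ux=\big(x_1+1,\ x_2,\ x_2+\psi(x_1-x_2)\big),\qquad\psi(t)=(t+\sin t)/2.$$
This map is monotone and commutes with the addition of constants. From $V_0=0$ we get $V_n(3)=\psi(n-1)$ for $n\ge1$. So $V_n/n$ converges, but $V_{n+q}-V_n$ converges for no $q\ge1$.
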